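# On the complexity of pseudoinverse-free block Kaczmarz methods with momentum for systems of full row rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudoinverse-free block Kaczmarz methods replace block pseudoinverses by a weighting of the residual. We study the cost of competing with the best block weighting when the matrix is available only through products with it and its transpose. Let $A$ have full row rank and given row blocks of size at most $b$. Suppose that an unknown block diagonal row scaling reduces its condition number to at most a known number $\kappa$. For $40\le\alpha\le40\sqrt b$, a randomized greedy method finds a scaling with condition number at most $\alpha\kappa$ using $\widetilde O(b+b\kappa/\alpha)$ products. Combined with heavy ball momentum, it computes the minimum norm solution to relative error $\varepsilon$ using
$$\widetilde O\Big(b+\kappa\sqrt{b\log(1/\varepsilon)}+\kappa\log(1/\varepsilon)\Big)$$
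products. Both bounds are optimal up to logarithmic factors among all randomized algorithms: the first for $\alpha\le c\min\{\sqrt b,\kappa\}$, the second for $\kappa\ge1200$ and $\varepsilon\le c/(b\kappa^2)$, where $c>0$ is an absolute constant. The solver extends to nonlinear systems with Jacobians of full row rank under the local tangential cone condition.

**Keywords:** Kaczmarz method; Block method; Heavy ball method; Block diagonal scaling; Lower bounds; Nonlinear equations

## 1. Introduction

We study the system of equations
$$f(x)=0,\qquad f:\mathcal D\subseteq\mathbb R^N\to\mathbb R^m,\quad m\le N,\tag{1.1}$$
and chiefly its linear case $f(x)=Ax-y$. The Jacobian has full row rank, but need not have full column rank. The equations are divided into $J$ given blocks of size at most $b$. The Jacobian is accessed only through products with it and with its transpose, and we count these products.

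For linear systems, classical block Kaczmarz methods apply the pseudoinverse of each block [1]. Pseudoinverse-free methods, such as that of Chen and Huang [2], move instead along $A^T\eta$, where $\eta$ is built from the residual. For nonlinear systems, Ye and Yin [3] took $\eta$ to be a power of the residual on a greedy index set. Jiang, Bao, Xing and Li [4] added heavy ball momentum and removed the full column rank assumption. They left open how to choose the weights, the greedy parameter and the momentum optimally. Ding, Wang and Zou [5] chose the step size and momentum adaptively.

A natural benchmark for such choices is the best weighting $\eta=S^TS(Ax-y)$ with $S$ block diagonal. This family contains all fixed row weights, as well as the simultaneous use of all block pseudoinverses. Let $\kappa$ bound the smallest condition number of $SA$. If the best $S$ were known, momentum would give relative error $\varepsilon$ after about $\kappa E$ products, where
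$$E=\log(1/\varepsilon).$$

Without that knowledge, the following results are available.

- Block pseudoinverses, that is, block Jacobi scaling, give a condition number of at most $\kappa\min\{\sqrt J,\kappa\}$. See Demmel [6] for the first factor. The second is proved for $b=1$ in [7] and follows in general from (2.2) below.
- For $b=1$, the best scaling can be found by semidefinite programming [8]. Jambulapati et al. [7] approximate it to any fixed accuracy with $\widetilde O(\kappa^3)$ products, and ask whether $\widetilde O(\kappa)$ suffice.
- Dereziński, Epperly and Meyer [9] prove that solving a system with condition number $\kappa$ requires $\Omega(\kappa E)$ products.

Motivated by the question in [4], we determine the dependence on the block size.

| Task | Upper bound | Lower bound |
|---|---|---|
| Find $S$ with $\operatorname{cond}(SA)\le\alpha\kappa$ | $\widetilde O(b+b\kappa/\alpha)$, for $40\le\alpha\le40\sqrt b$ | $\Omega(b\kappa/\alpha)$, for $1\le\alpha\le c\min\{\sqrt b,\kappa\}$ |
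| Solve to relative error $\varepsilon$ | $\widetilde O(b+\kappa\sqrt{bE}+\kappa E)$, for $\varepsilon\le1/e$ | $\Omega(b+\kappa\sqrt{bE}+\kappa E)$, for $\kappa\ge1200$, $\varepsilon\le c/(b\kappa^2)$ |

Here $\widetilde O$ hides powers of $\log(m\kappa/\delta)$, where $\delta$ is the failure probability. The hard instances have dimension polynomial in $b$, $\kappa$ and $E$.

In particular, let $b$ be large, $\kappa\ge\sqrt b$, and $\varepsilon=c/(b\kappa^2)$. Up to logarithms, finding block weights within a constant factor of the best costs $b\kappa$ products, while solving the system costs $\sqrt b\,\kappa$. No algorithm attains the count $\kappa$ that known weights would give. The case $b=1$ answers the question of [7] for outer scaling, with approximation factor $40$ in $\operatorname{cond}(SA)$.

Section 2 collects the tools. Section 3 presents the methods and their convergence. Section 4 proves the lower bounds, and Section 5 concludes.

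## 2. Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. For a matrix of full row rank, $\operatorname{cond}$ is the ratio of its largest and smallest nonzero singular values. The symbols $C,c$ denote positive absolute constants. Arithmetic is exact.

If $M\succeq0$ is partitioned with at most $g$ diagonal blocks $M_a$, the Cauchy–Schwarz inequality gives
$$M\preceq g\bigoplus_aM_a.\tag{2.1}$$

### 2.1. Block weights

Let $\mathcal B$ be the set of $m\times m$ matrices that are block diagonal for the given partition. Define
$$\kappa_{\mathcal B}(A)=\min\{\operatorname{cond}(SA):S\in\mathcal B\text{ invertible}\}.$$
Put $H=AA^T$. Then $\kappa_{\mathcal B}(A)\le\kappa$ holds exactly when some symmetric $D_*\in\mathcal B$ satisfies
$$D_*\preceq H\preceq\kappa^2D_*.\tag{2.2}$$
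The set of such $D_*$ is compact, so the minimum is attained.

### 2.2. The heavy ball method

For $0<\lambda_-<\lambda_+$, Polyak's parameters [10] are
$$\beta=\frac4{(\sqrt{\lambda_+}+\sqrt{\lambda_-})^2},\qquad\omega=\left(\frac{\sqrt{\lambda_+}-\sqrt{\lambda_-}}{\sqrt{\lambda_+}+\sqrt{\lambda_-}}\right)^2.\tag{2.3}$$
The iteration $u_{k+1}=u_k-\beta(Bu_k-v)+\omega(u_k-u_{k-1})$ with $u_0=u_{-1}=0$ produces $u_k=\psi_k(B)v$ for a polynomial $\psi_k$. The following estimate is classical.

**Lemma 2.1.** *Let $a=\sqrt{\lambda_+/\lambda_-}$. Then $|1-\lambda\psi_k(\lambda)|\le2ae^{-k/a}$ for $\lambda\in[\lambda_-,\lambda_+]$.*

*Proof.* On this interval $1+\omega-\beta\lambda=2\sqrt\omega\cos\theta$ with $\theta$ real. Solving the recurrence gives
$$1-\lambda\psi_k(\lambda)=\omega^{k/2}\,\frac{\sin(k+1)\theta-\sqrt\omega\sin k\theta}{\sin\theta}.$$
Its modulus is at most $(2k+1)\omega^{k/2}$. Now use $\sqrt\omega\le e^{-2/a}$ and $2k+1\le2ae^{k/a}$. ∎

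### 2.3. Gaussian matrices

A standard Gaussian vector or matrix has independent $N(0,1)$ entries. We write $\chi_k$ for the norm of a standard Gaussian vector in $\mathbb R^k$.

**Lemma 2.2.**

*(i) [11, Theorem 4.6.1] Let $\widehat\Sigma=\nu^{-1}\sum_iz_iz_i^T$, where $z_1,\dots,z_\nu$ are independent $N(0,\Sigma)$ vectors in $\mathbb R^k$. If $\nu\ge C(k+\log(1/\delta))$, then $0.9\Sigma\preceq\widehat\Sigma\preceq1.1\Sigma$ with probability at least $1-\delta$.*

*(ii) [12, Propositions 10.1 and 10.2] If $X$ is standard Gaussian of size $n\times(n+d)$ with $2\le d\le n$, then*
$$\mathbb E\|X\|\le3\sqrt n,\qquad\mathbb E\|X^\dagger\|_F^2\le2n/d,\qquad\mathbb E\|X^\dagger\|\le4\sqrt n/d.$$

*(iii) If $X$ is standard Gaussian of size $r\times(r+d)$ and $u$ is a fixed unit vector, then $u^T(XX^T)^{-1}u$ is distributed as $\chi_{d+1}^{-2}$.*

*(iv) For $a>0$, $\mathbb P(\chi_k\le a\sqrt k)\le\sqrt e\,a$.*

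*(v) If $z\in\mathbb R^k$ is standard Gaussian, $k\ge5$ and $(v,\sigma)\ne0$, then*
$$\mathbb E\|v+\sigma z\|^{-2}\le\big(\|v\|^2+(k-4)\sigma^2\big)^{-1}.$$

Parts (iii)–(v) are also standard. Appendix B gives short proofs.

## 3. Main Results

### 3.1. Greedy block weights and the method with momentum

The weights are learned for the shifted matrix
$$B=S(H+\mu D_0)S^T,\tag{3.1}$$
where $D_0\in\mathcal B$ and $\mu$ is decreased gradually. A homotopy of this kind is also used in [7]. One product with $B$ costs one product with $A$ and one with $A^T$.

For an even integer $p$, the matrices
$$T=\frac{B^p}{\operatorname{tr}B^p},\qquad L=\frac{B^{-p}}{\operatorname{tr}B^{-p}}$$
describe the top and the lower end of the spectrum. The greedy rule increases the weight of those directions in a block where $L$ is much larger than $T$.

Samples with covariance proportional to $T$ are cheap, whereas those for $L$ require linear solves. We therefore estimate whole blocks of $T$, but estimate $L$ only on groups of $s$ eigenvectors of these blocks.

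Given $s\in\{1,\dots,b\}$ and $\delta\in(0,1)$, let $p$ be the least even integer with $2^p\ge4m$, and put
$$\ell=\log\frac{4m\kappa}\delta,\quad g=\Big\lceil\frac bs\Big\rceil,\quad\Lambda=3072g\kappa^2,\quad h=\lceil\log_2(4m\kappa^2)\rceil.$$
Let $\nu_1=\lceil C(b+\ell)\rceil$ and $\nu_2=\lceil C(s+\ell)\rceil$. Every vector $z$ below is a fresh standard Gaussian vector.

**Algorithm 3.1 (Greedy block weighting).** Input: $A,\kappa,s,\delta$.

Let $D_0$ be $2m$ times the block diagonal part of the sample covariance of $\nu_1$ vectors $Az$. Set $S=D_0^{-1/2}$ and $\mu=1$. Repeat the following pass, with $B$ as in (3.1), at most $10^4p(h+3)$ times.

1. Let $\widehat T$ be the block diagonal part of the sample covariance of $\nu_1$ vectors $B^{p/2}z$. Put $\widetilde T=\widehat T/\operatorname{tr}\widehat T$ and $\bar\lambda=(2\operatorname{tr}\widehat T)^{1/p}$.
2. Split an orthonormal eigenbasis of each block of $\widetilde T$ into at most $g$ groups of at most $s$ vectors. Let the columns of $V_a$ be the vectors of group $a$, viewed in $\mathbb R^m$. Put $\widetilde T_a=V_a^T\widetilde TV_a$.
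3. Take the heavy ball polynomial $\psi$ for $[\bar\lambda/(2\Lambda),\bar\lambda]$ with the least $k$ for which the bound of Lemma 2.1 is at most $1/(20p)$. Draw $\nu_2$ vectors $\psi(B)^{p/2}z$. Let $\widehat L_a$ be the sample covariance of their images under $V_a^T$, and put $\widetilde L_a=\widehat L_a/\sum_{a'}\operatorname{tr}\widehat L_{a'}$.
4. Let $G_a$ be the positive semidefinite part of $\widetilde L_a-4\widetilde T_a$, and $P_a$ the orthogonal projector onto its range. Put
$$\gamma=\sum_a\operatorname{tr}G_a,\qquad P=\sum_aV_aP_aV_a^T.$$
5. If $\gamma>1/24$, replace $S$ by $e^{P/(192p)}S$. Otherwise, if $\mu>2^{-h}$, halve $\mu$. Otherwise output $S,\bar\lambda$ and stop.

For $s=1$, step 4 selects the greedy index set $\tau=\{i:\widetilde L_i>4\widetilde T_i\}$ in the rotated blocks.

**Algorithm 3.2 (Weighted block Kaczmarz method with momentum).** Input: $A,y,\kappa,\varepsilon,\delta$.

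1. Run Algorithm 3.1 with $s=\min\{b,\lceil E\rceil\}$.
2. Take $\beta,\omega$ from (2.3) for $[\bar\lambda/(4\Lambda),\bar\lambda]$, and set $x_0=x_{-1}=0$.
3. Perform $\lceil2\sqrt\Lambda\log(4\sqrt\Lambda/\varepsilon)\rceil$ steps of
$$\eta_k=S^TS(Ax_k-y),\qquad x_{k+1}=x_k-\beta A^T\eta_k+\omega(x_k-x_{k-1}),\tag{3.2}$$
and output the last iterate.

Unlike in [4], all blocks take part in (3.2), and the greedy selection acts on the weights.

### 3.2. Convergence analysis

For an $m\times m$ matrix $B\succ0$ define
$$\Phi(B)=\frac1p\log\big(\operatorname{tr}B^p\cdot\operatorname{tr}B^{-p}\big).$$
Since $m^{1/p}\le2$,
$$\operatorname{cond}(B)\le e^{\Phi(B)}\le4\operatorname{cond}(B).\tag{3.3}$$

**Lemma 3.1.** *For every orthogonal projector $P$ and $t\ge0$,*
$$\Phi(e^{tP/2}Be^{tP/2})\le\Phi(B)-t\langle L-T,P\rangle+pt^2.$$

The proof is a direct differentiation and is given in Appendix A.

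Write $T_j$ for the $j$th diagonal block of $T$, and $L_a=V_a^TLV_a$. We call a pass *accurate* if
$$\tfrac12T_j\preceq\widetilde T_j\preceq2T_j,\qquad\tfrac12L_a\preceq\widetilde L_a\preceq2L_a,\qquad\|B\|\le\bar\lambda\le2\|B\|\tag{3.4}$$
for all blocks $j$ and groups $a$.

**Lemma 3.2.** *In an accurate pass with $\gamma>1/24$, the value $\Phi(B)$ decreases by at least $1/(9216p)$.*

*Proof.* By (3.4),
$$\langle L-T,P\rangle\ge\sum_a\big\langle\tfrac12\widetilde L_a-2\widetilde T_a,P_a\big\rangle=\frac\gamma2>\frac1{48}.$$
Apply Lemma 3.1 with $t=1/(96p)$. ∎

The next lemma is the key step. If the greedy rule finds little to do, then $B$ is within a factor $O(g)$ of the target condition number, although the entries of $L$ between groups were never estimated.

**Lemma 3.3.** *Suppose that (2.2) holds. In an accurate pass with $\gamma\le1/24$, we have $\operatorname{cond}(B)\le384g\kappa^2$.*

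*Proof.* The matrix $D=S(D_*+\mu D_0)S^T$ lies in $\mathcal B$ and satisfies $D\preceq B\preceq\kappa^2D$. Let $\lambda=\lambda_{\min}(B)$ and
$$Z=\lambda(\lambda I+D)^{-1}\in\mathcal B.$$
Inversion reverses the semidefinite order, so
$$0\preceq Z\preceq I,\qquad\lambda(\lambda I+B)^{-1}\preceq Z\preceq\lambda\kappa^2B^{-1}.$$
For every $m\times m$ matrix $M\succ0$, Hölder's inequality gives
$$\frac{\operatorname{tr}M^{p-1}}{\operatorname{tr}M^p}\le\frac{m^{1/p}}{(\operatorname{tr}M^p)^{1/p}}\le\frac2{\|M\|}.$$
Taking $M=B^{-1}$ and $M=B$ yields $\langle L,B\rangle\le2\lambda$ and $\langle T,B^{-1}\rangle\le2/\|B\|$. With Jensen's inequality in an eigenbasis of $B$, we obtain
$$\langle L,Z\rangle\ge\frac\lambda{\lambda+\langle L,B\rangle}\ge\frac13,\qquad\langle T,Z\rangle\le\frac{2\kappa^2}{\operatorname{cond}(B)}.\tag{3.5}$$

We now compare these two quantities, working in the basis of step 2. By (3.4) and the definition of $G_a$,
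$$L_a\preceq\Sigma_a:=8\widetilde T_a+2G_a.$$
Put $R_a=8\widetilde T_a\Sigma_a^{-1}$, so that $I-R_a=2G_a\Sigma_a^{-1}$. Whenever $0\preceq M\preceq\Sigma_a$, we have $M\Sigma_a^{-1}M\preceq M$. Hence
$$R_aL_aR_a^T\preceq8\widetilde T_a,\qquad(I-R_a)L_a(I-R_a)^T\preceq2G_a.\tag{3.6}$$
For $R=\bigoplus_aR_a$,
$$L\preceq2RLR^T+2(I-R)L(I-R)^T.$$
Each $\widetilde T_j$ is the direct sum of its at most $g$ matrices $\widetilde T_a$. Thus (2.1) and (3.6) bound the $j$th diagonal block of $RLR^T$ by $8g\widetilde T_j$. Also, (3.6) bounds the trace of $(I-R)L(I-R)^T$ by $2\gamma$. Since $Z\in\mathcal B$ and $0\preceq Z\preceq I$,
$$\langle L,Z\rangle\le16g\langle\widetilde T,Z\rangle+4\gamma\le32g\langle T,Z\rangle+\frac16.$$
By (3.5), $1/6\le64g\kappa^2/\operatorname{cond}(B)$. ∎

**Theorem 3.1.** *Let $A$ have full row rank and $\kappa_{\mathcal B}(A)\le\kappa$. For $1\le s\le b$, Algorithm 3.1 uses*
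$$O\big(\ell^5(b+\kappa\sqrt{bs})\big)$$
*products with $A$ and $A^T$. With probability at least $1-\delta$, it returns $S\in\mathcal B$ such that*
$$\operatorname{cond}(SA)\le40\kappa\sqrt{b/s},$$
*and the spectrum of $SHS^T$ lies in $[\bar\lambda/(4\Lambda),\bar\lambda]$. In particular, for $40\le\alpha\le40\sqrt b$, condition number $\alpha\kappa$ is reached with $O(\ell^5(b+b\kappa/\alpha))$ products.*

*Proof.* Call a sample covariance *good* if it satisfies the inequalities of Lemma 2.2(i). The algorithm forms $O(m\ell^2)$ covariances on blocks and groups. Each is formed from fresh samples whose distribution is determined by the past. For $C$ large enough, all are good with probability at least $1-\delta$. We work on this event.

*Initialization.* Let $\Delta$ be the block diagonal part of $H$. By (2.1), $H\preceq m\Delta$. Taking diagonal blocks in (2.2) gives $\Delta\preceq\kappa^2D_*\preceq\kappa^2H$. Therefore
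$$H\preceq D_0\preceq4m\kappa^2H.\tag{3.7}$$
Initially $I\preceq B\preceq2I$, so $e^{\Phi(B)}\le8$.

*Invariant.* We show by induction that $e^{\Phi(B)}\le\Lambda$ at the start of each pass, and that each pass is accurate.

Goodness of $\widehat T$ and $2^p\ge4m$ give the first and third conditions in (3.4). By (3.3) and the induction hypothesis, the spectrum of $B$ then lies in $[\bar\lambda/(2\Lambda),\bar\lambda]$. Hence
$$0.95B^{-p}\preceq\psi(B)^p\preceq1.06B^{-p}.$$
Goodness of the $\widehat L_a$ now gives the second condition.

If $S$ is updated, Lemma 3.2 preserves the invariant. If $\mu$ is halved, the new matrix $B'$ satisfies $B/2\preceq B'\preceq B$. By Lemma 3.3 and (3.3),
$$e^{\Phi(B')}\le8\operatorname{cond}(B)\le\Lambda.$$
Monotonicity of eigenvalues also gives $\Phi(B')\le\Phi(B)+\log2$.

*Termination.* There are at most $h$ halvings, and $\Phi\ge0$. By Lemma 3.2 there are at most $9216p(h+3)\log2$ updates of $S$. Thus the algorithm stops within the allowed number of passes.

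At that point $\mu D_0\preceq H$ by (3.7), so $B/2\preceq SHS^T\preceq B$. This gives the spectral interval. Lemma 3.3 gives
$$\operatorname{cond}(SA)^2\le768g\kappa^2\le1536\kappa^2b/s.$$

*Cost.* There are $O(\ell^2)$ passes. Step 1 uses $O(\ell(b+\ell))$ products. The degree of $\psi$ is $O(\ell\kappa\sqrt{b/s})$, so step 3 uses $O(\ell^2(s+\ell)\kappa\sqrt{b/s})$ products. This proves the count. For the last assertion take $s=\lceil1600b/\alpha^2\rceil$. ∎

**Theorem 3.2.** *Let $A$ have full row rank, $\kappa_{\mathcal B}(A)\le\kappa$ and $0<\varepsilon\le1/e$. Algorithm 3.2 uses*
$$O\big(\ell^5(b+\kappa\sqrt{bE})+\kappa E\big)\tag{3.8}$$
*products with $A$ and $A^T$. With probability at least $1-\delta$, its output satisfies $\|\widehat x-A^\dagger y\|\le\varepsilon\|A^\dagger y\|$.*

*Proof.* Put $M=A^TS^TSA$ and $x^\dagger=A^\dagger y$. Iteration (3.2) gives
$$x^\dagger-x_k=(I-M\psi_k(M))x^\dagger.$$
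The vector $x^\dagger$ lies in the row space of $A$, on which $M$ has the same spectrum as $SHS^T$. Theorem 3.1 and Lemma 2.1, with $a=2\sqrt\Lambda$, give the error bound. The total cost is
$$O\big(\ell^5(b+\kappa\sqrt{bs})+\kappa\sqrt{b/s}\,(\ell+E)\big).$$
Substituting $s=\min\{b,\lceil E\rceil\}$ gives (3.8). ∎

**Remark 3.1.** The bounds do not involve $\operatorname{cond}(A)$ or the condition numbers of the individual blocks. The only matrices inverted or diagonalized have order at most $b$.

The step (3.2) may also be replaced by an exact projection. Project $x_k$ onto the intersection of the weighted hyperplane $\eta_k^T(Ax-y)=0$ with $\{x:(x_k-x_{k-1})^T(x-x_k)=0\}$. This is the adaptive momentum rule used in [5], and here it is Craig's method [13] for $SAx=Sy$. It minimizes the error over the Krylov space containing the iterate (3.2), so Theorem 3.2 remains valid.

For nonlinear systems we use Algorithm 3.2 inside a standard inexact Newton iteration.

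**Assumption 3.1.** The map $f$ is continuously differentiable on the closed ball $\mathcal D$ with center $x_0$ and radius $r_0$. For all $x,x'\in\mathcal D$:

(i) $\|f(x')-f(x)-f'(x)(x'-x)\|\le\xi\|f(x')-f(x)\|$, where $0\le\xi<1/2$;

(ii) $f'(x)$ has full row rank, its $m$ singular values lie in $[\sigma,\bar\kappa\sigma]$, and $\kappa_{\mathcal B}(f'(x))\le\kappa$;

(iii) $r_0\ge4\|f(x_0)\|/(\sigma(1-2\xi))$.

Condition (i) follows from the componentwise tangential cone condition of [4] with the same $\xi$.

**Theorem 3.3.** *Suppose that Assumption 3.1 holds. Let $x_{k+1}=x_k+d_k$, where $d_k$ is the output of Algorithm 3.2 for $f'(x_k)d=-f(x_k)$ with $\varepsilon=(1-2\xi)/(4\bar\kappa)$. With probability at least $1-k\delta$, the iterates $x_1,\dots,x_k$ lie in $\mathcal D$ and*
$$\|f(x_k)\|\le\rho^k\|f(x_0)\|,\qquad\rho=\frac1{2(1-\xi)}<1.$$
*Each step uses one evaluation of $f$ and the number of products in (3.8), with $E=\log(4\bar\kappa/(1-2\xi))$.*

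*Proof.* Assume that the linear solves succeed, and argue by induction. Put $\theta=(1-2\xi)/4$. By (ii),
$$\|d_k\|\le2\|f(x_k)\|/\sigma,\qquad\|f(x_k)+f'(x_k)d_k\|\le\theta\|f(x_k)\|.$$
The steps have total length at most $2\|f(x_0)\|/(\sigma(1-\rho))\le r_0$, so $x_{k+1}\in\mathcal D$. By (i), the linearization error is at most $\xi\|f'(x_k)d_k\|/(1-\xi)$. Hence
$$\|f(x_{k+1})\|\le\Big(\theta+\frac{\xi(1+\theta)}{1-\xi}\Big)\|f(x_k)\|\le\rho\|f(x_k)\|.\qquad∎$$

## 4. Lower Bounds

In this section an algorithm knows the dimensions, the partition, $\kappa$ and the right-hand side. It may be randomized, choose its products with $A$ and $A^T$ adaptively, and perform unlimited further computation. An *admissible input* is a matrix of full row rank with blocks of size at most $b$ and $\kappa_{\mathcal B}(A)\le\kappa$.

### 4.1. Embedding a matrix into a block system

The first lemma embeds a matrix $M$ into a larger system in which block weights can correct the small singular values of $M$. The embedding does not depend on $M$, so it reveals nothing about it.

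**Lemma 4.1.** *Let $n\ge\max\{b,2\}$ and $K\ge1$. There is an orthogonal matrix $[U,U_\perp]$ of order $m\le b(n^4+1)$, where $U$ has $n$ columns, with the following property. Suppose that $M$ has $n$ rows, full row rank, and*
$$\|M\|\le1,\qquad\|M^\dagger\|_F^2\le bK,\qquad n\|M^\dagger\|^2\le bK^2.\tag{4.1}$$
*Then, for consecutive blocks of $b$ rows,*
$$A=[\,UM,\ K^{-1/2}U_\perp\,]\qquad\text{satisfies}\qquad\kappa_{\mathcal B}(A)^2\le6K.\tag{4.2}$$

*Proof.* Let $\Pi$ be a uniformly random orthogonal projector of rank $b$ in $\mathbb R^n$. By orthogonal invariance, there are constants $a_1,a_2$ such that
$$\mathbb E[\Pi\Gamma\Pi]=a_1\Gamma+a_2(\operatorname{tr}\Gamma)I$$
for all symmetric $\Gamma$. Taking $\Gamma=I$ gives $a_1+na_2=b/n$. Taking the trace of this linear map on symmetric matrices gives $a_1n(n+1)/2+na_2=b(b+1)/2$. Thus
$$a_1=\frac{b(nb+n-2)}{n(n-1)(n+2)}\le\frac{2b^2}{n^2},\qquad a_2=\frac{b(n-b)}{n(n-1)(n+2)}\le\frac b{n^2}.\tag{4.3}$$

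Apply Carathéodory's theorem to $\mathbb E[\Pi\otimes\Pi]$. It provides $J\le n^4+1$ projectors $\Pi_j=O_jO_j^T$, with $O_j^TO_j=I_b$, and weights $w_j>0$ of sum one, such that
$$\sum_jw_j\Pi_j\Gamma\Pi_j=\mathbb E[\Pi\Gamma\Pi]\qquad\text{for all }\Gamma.$$
Let $U$ have row blocks $\sqrt{w_jn/b}\,O_j^T$. Then $U^TU=I$, and we complete $U$ to an orthogonal matrix.

Given $M$, define
$$\Gamma=(KMM^T)^{-1},\qquad W=\bigoplus_j\Big(I+\frac nbO_j^T\Gamma O_j\Big)\in\mathcal B.$$
For $v=(v_j)\in\mathbb R^m$, the Cauchy–Schwarz inequality gives
$$v^TU\Gamma U^Tv=\frac nb\Big\|\sum_j\sqrt{w_j}\,\Gamma^{1/2}O_jv_j\Big\|^2\le v^T(W-I)v.$$
Consequently
$$(AA^T)^{-1}=K(U\Gamma U^T+U_\perp U_\perp^T)\preceq KW,$$
so the smallest singular value of $W^{1/2}A$ is at least $K^{-1/2}$.

By (4.1), $\operatorname{tr}\Gamma\le b$ and $\|W\|\le1+K$. By (4.3),
$$U^TWU=I+\frac{n^2}{b^2}\mathbb E[\Pi\Gamma\Pi]\preceq2I+2\Gamma.$$
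Since $M^T\Gamma M\preceq I/K$,
$$\|W^{1/2}A\|^2\le\|M^TU^TWUM\|+\frac{\|W\|}K\le2+\frac2K+\frac{1+K}K\le6.\qquad∎$$

Let $X$ be standard Gaussian of size $n\times(n+d)$, where $2\le d\le n$. By Lemma 2.2(ii) and Markov's inequality, the event
$$\mathcal G=\big\{\|X\|\le30\sqrt n,\ \ \|X^\dagger\|_F^2\le20n/d,\ \ \|X^\dagger\|\le40\sqrt n/d\big\}$$
has probability at least $0.7$. On this event $\operatorname{cond}(X)\le1200n/d$.

**Lemma 4.2.** *Let $2\le d\le b$, $\kappa\ge400\sqrt{b/d}$ and $n=\lfloor\kappa\sqrt{bd}/400\rfloor$. Form $A$ by (4.2) with $M=X/(30\sqrt n)$ and $K=\kappa^2/6$. Then $n\ge b$, and $A$ is admissible on $\mathcal G$. A product with $A$ or $A^T$ can be computed from one product with $X$ or $X^T$.*

*Proof.* The hypothesis on $\kappa$ gives $n\ge b$. On $\mathcal G$ we have $\|M\|\le1$ and
$$\|M^\dagger\|_F^2\le18000n^2/d\le bK,\qquad\|M^\dagger\|\le3\kappa\sqrt{b/d}.$$
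Therefore $n\|M^\dagger\|^2\le9b\kappa^3\sqrt{b/d}/400\le bK^2$, and Lemma 4.1 applies. The last assertion holds because $U$ and $U_\perp$ do not depend on $X$. ∎

### 4.2. Gaussian systems

The next proof uses a two-sided form of the hidden Wishart argument of Braverman, Hazan, Simchowitz and Woodworth [14].

**Lemma 4.3.** *Let $n\ge20$ and $2\le d\le n$. Suppose that an algorithm makes at most $n/2$ products with $X$ and $X^T$.*

*(i) If it outputs an invertible matrix $R$, then*
$$\mathbb P\big(\operatorname{cond}(RX)\le n/(10^5d)\big)\le0.3.$$

*(ii) If it outputs a vector $\widehat x$, then*
$$\mathbb P\big(\|X\|\,\|\widehat x-X^\dagger e_1\|\le e^{-d-6}\big)\le0.3.$$

*Proof.* We may fix the internal randomness and assume that exactly $t=\lfloor n/2\rfloor$ products are made. We reveal more than the algorithm asks, maintaining the following property. After $k$ products, the revealed data determine a matrix $Y_k$ and matrices $Q_k,Q_k'$ with orthonormal columns such that
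$$X=Y_k+Q_kX_kQ_k'^T,\qquad X_k=Q_k^TXQ_k'.$$
Here $X_k$ is standard Gaussian of size $r\times(r+d)$, with $r=n-k$, and is independent of the data.

The next product is determined by $X_k^Tu$ or by $X_kv$, for a known unit vector $u$ or $v$. In the first case put $v=X_k^Tu/\|X_k^Tu\|$. In the second put $u=X_kv/\|X_kv\|$. In both cases reveal $X_kv$ and $X_k^Tu$. In orthonormal bases beginning with $u$ and $v$, respectively,
$$X_k=\begin{pmatrix}\chi&0\\z&X_{k+1}\end{pmatrix}\qquad\text{or}\qquad X_k=\begin{pmatrix}\chi'&z'^T\\0&X_{k+1}\end{pmatrix}.\tag{4.4}$$
By rotation invariance, $X_{k+1}$ is standard Gaussian and independent of the enlarged data. In the first case $\chi\sim\chi_{r+d}$, and $z$ is an independent standard Gaussian vector. In the second case $u$ is uniform on the sphere.

(i) By (4.4), $X_{k+1}X_{k+1}^T$ is a Schur complement or a principal submatrix of $X_kX_k^T$. Both operations are positively homogeneous and preserve the semidefinite order. Apply the same sequence of operations to $(R^TR)^{-1}$, and let $R'$ be the inverse square root of the result. Then $R'$ is determined by the data, and
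$$\operatorname{cond}(R'X_t)\le\operatorname{cond}(RX).$$
Let $u$ be a unit top eigenvector of $R'$. We have $\|R'X_t\|\ge\|R'\|\|X_t^Tu\|$ and $\sigma_{\min}(R'X_t)\le\|R'\|\sigma_{\min}(X_t)$. Hence, with $r=n-t$,
$$\operatorname{cond}(RX)\ge\frac{\|X_t^Tu\|}{\sigma_{\min}(X_t)},\qquad\|X_t^Tu\|\sim\chi_{r+d}.\tag{4.5}$$

Let $\zeta\in\mathbb R^{r-1}$ be the coefficient vector of the orthogonal projection of the first row of $X_t$ onto the span of the remaining rows $X_-$. The residual of this projection has norm distributed as $\chi_{d+1}$. Given $X_-$, the vector $\zeta$ is centered Gaussian with covariance $(X_-X_-^T)^{-1}$. By Lemma 2.2(iii), $\|\zeta\|$ has the form $\chi_{r-1}/\chi_{d+2}$. Testing $X_t^T$ on $(1,-\zeta)$ gives
$$\sigma_{\min}(X_t)\le\chi_{d+1}\chi_{d+2}/\chi_{r-1}.$$
By Markov's inequality and Lemma 2.2(iv), outside an event of probability at most $2/20+2\sqrt e/20<0.3$,
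$$\chi_{d+1}^2,\ \chi_{d+2}^2\le20(d+2),\qquad\chi_{r-1},\ \chi_{r+d}\ge\sqrt{r-1}/20.$$
Then (4.5) yields
$$\operatorname{cond}(RX)\ge\frac{r-1}{8000(d+2)}>\frac n{10^5d}.$$

(ii) Put $x^\dagger=X^\dagger e_1$ and $y_k=X_kQ_k'^Tx^\dagger$, so that $y_0=e_1$. Write $y_k=(y',y'')$ in the basis of (4.4), with $y'$ a scalar. In the two cases,
$$y_{k+1}=y''-zy'/\chi\qquad\text{or}\qquad y_{k+1}=y''.$$
Thus each $y_k$ is determined by the data.

Condition on the first $k$ steps and normalize $\|y_k\|=1$. In the first case, Lemma 2.2(v) and the convexity of $x\mapsto1/x$ give
$$\mathbb E\|y_{k+1}\|^{-2}\le\mathbb E\frac1{\|y''\|^2+y'^2(r-5)/\chi^2}\le\|y''\|^2+y'^2\,\frac{r+d}{r-5}\le1+\frac{d+5}{r-5}.$$
In the second case $\|y_{k+1}\|^{-2}$ is distributed as $1+\chi_1^2/\chi_{r-1}^2$ with independent variables, and has mean $1+1/(r-3)$. Since $r-5\ge n/4$ throughout,
$$\mathbb E\|y_t\|^{-2}\le e^{2d+10}.$$

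Given all the data,
$$X_tQ_t'^T(\widehat x-x^\dagger)=X_tQ_t'^T\widehat x-y_t$$
is Gaussian with mean $-y_t$ and covariance a multiple of the identity. By Lemma 2.2(v) and $\|X_t\|\le\|X\|$,
$$\mathbb E\big[(\|X\|\,\|\widehat x-x^\dagger\|)^{-2}\big]\le e^{2d+10}.$$
Markov's inequality bounds the probability in (ii) by $e^{-2}<0.3$. ∎

### 4.3. Optimality of the two methods

In both proofs below, the input is admissible on $\mathcal G$. An algorithm that succeeds with probability at least $2/3$ on every admissible input therefore succeeds with overall probability at least $0.7\cdot2/3>0.3$.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $1\le\alpha\le c\min\{\sqrt b,\kappa\}$. Suppose that an algorithm, on every admissible input, returns with probability at least $2/3$ an invertible $S\in\mathcal B$ with $\operatorname{cond}(SA)\le\alpha\kappa$. Then it needs at least*
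$$c\,b\kappa/\alpha$$
*products in the worst case, already for dimensions polynomial in $b$ and $\kappa$.*

*Proof.* Put $d=\lfloor b/(10^8\alpha)^2\rfloor$. For small $c$ we have $d\ge20$ and
$$10^8\alpha\le\sqrt{b/d}\le2\cdot10^8\alpha\le\kappa/400.$$
Use the input of Lemma 4.2. From the output $S$, form
$$R=\big(U^T(S^TS)^{-1}U\big)^{-1/2}.$$
Inequalities between $AA^T$ and multiples of $(S^TS)^{-1}$ are preserved by compression with $U$, and $U^TAA^TU=MM^T$. Hence $\operatorname{cond}(RX)\le\operatorname{cond}(SA)$.

Moreover, $n\ge\kappa\sqrt{bd}/800$ gives $n/(10^5d)\ge\alpha\kappa$. By Lemma 4.3(i), more than $n/2\ge c\,b\kappa/\alpha$ products are needed. ∎

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. Let $b\ge1$, $\kappa\ge1200$ and $0<\varepsilon\le c/(b\kappa^2)$. Suppose that an algorithm, on every admissible input and every $y$, returns with probability at least $2/3$ a vector with $\|\widehat x-A^\dagger y\|\le\varepsilon\|A^\dagger y\|$. Then it needs at least*
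$$c\big(b+\kappa\sqrt{bE}+\kappa E\big)$$
*products in the worst case, already for dimensions polynomial in $b$, $\kappa$ and $E$.*

*Proof.* Put $d=\lfloor E/2\rfloor$. For small $c$ we have $d\ge20$, and
$$\varepsilon=\sqrt\varepsilon\cdot\sqrt\varepsilon\le e^{-d}\,\frac{\sqrt c}{\kappa\sqrt b}.\tag{4.6}$$
If $\widehat x$ approximates $X^\dagger e_1$ with relative error $\varepsilon$, then
$$\|X\|\,\|\widehat x-X^\dagger e_1\|\le\varepsilon\operatorname{cond}(X).\tag{4.7}$$

*Case 1: $d\le b$ and $\kappa\ge400\sqrt{b/d}$.* Use the input of Lemma 4.2 with $y=Ue_1$. Then $A^\dagger y=(M^\dagger e_1,0)$, so a successful output yields $X^\dagger e_1$ with relative error $\varepsilon$. On $\mathcal G$, $\operatorname{cond}(X)\le3\kappa\sqrt b$. By (4.6), the right side of (4.7) is at most $e^{-d-6}$ for small $c$. Lemma 4.3(ii) shows that more than $n/2$ products are needed. Here $n\ge b$ and $n\ge\kappa\sqrt{bd}/800\ge\kappa d/800$.

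*Case 2: $d>b$.* Take $n=\lfloor\kappa d/1200\rfloor\ge d$, $A=X$ and $y=e_1$, with any partition into blocks of size at most $b$. On $\mathcal G$, $\operatorname{cond}(X)\le\kappa$, so the input is admissible. By (4.6), (4.7) and Lemma 4.3(ii), more than $n/2$ products are needed. Here $\kappa d$ dominates both $b$ and $\kappa\sqrt{bd}$.

*Case 3: $d\le b$ and $\kappa<400\sqrt{b/d}$.* Let $A=X$ have size $b\times(b+2)$ and consist of one block, and let $y=e_1$. Then $\kappa_{\mathcal B}(A)=1$. On the corresponding event $\mathcal G$, $\varepsilon\operatorname{cond}(X)\le600b\varepsilon\le e^{-8}$. Lemma 4.3(ii), applied with $(n,d)$ replaced by $(b,2)$, shows that more than $b/2$ products are needed. Here $b>\kappa\sqrt{bd}/400\ge\kappa d/400$.

In each case the number of products is at least a constant times $b+\kappa\sqrt{bd}+\kappa d$. ∎

**Remark 4.1.** The bounds obtained from Lemma 4.2 are not caused by ill-conditioned blocks. Given $\theta\in(0,1)$, repeat the projectors in Lemma 4.1 and split their weights until $w_j\le\theta b/(nK)$. This adds at most $nK/(\theta b)$ blocks and changes nothing else in the proof. Every row block $A_j$ then satisfies
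$$(1-\theta)I\preceq KA_jA_j^T\preceq(1+\theta)I.$$
So $KA_j^T$ already equals the block pseudoinverse up to relative error $\theta$.

## 5. Conclusion

For systems of full row rank, greedy block weighting followed by a pseudoinverse-free iteration with momentum uses $\widetilde O(b+\kappa\sqrt{bE}+\kappa E)$ products. Block weights with condition number at most $\alpha\kappa$, for $40\le\alpha\le40\sqrt b$, are found with $\widetilde O(b+b\kappa/\alpha)$ products. In the ranges of Theorems 4.1 and 4.2, no randomized algorithm improves either count by more than logarithmic factors.

The lower bounds concern access through products, and do not apply to methods that read the entries of the matrix. The constants and logarithmic factors have not been optimized, and we make no claim about practical running times. The upper bounds use full row rank through (2.2), so they leave overdetermined systems open.

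## Appendix A. Proof of Lemma 3.1

Put $B_t=e^{tP/2}Be^{tP/2}$ and $\varphi(t)=\operatorname{tr}B_t^p$. Since $B_t'=(PB_t+B_tP)/2$, we have $\varphi'=p\operatorname{tr}(PB_t^p)$ and
$$\varphi''=\frac p2\sum_{i=0}^{p-1}\Big[\operatorname{tr}(PB_t^iPB_t^{p-i})+\operatorname{tr}(PB_t^{i+1}PB_t^{p-i-1})\Big].$$
In an eigenbasis of $B_t$, the weighted arithmetic–geometric mean inequality gives
$$\operatorname{tr}(PB_t^iPB_t^{p-i})=\sum_{u,v}P_{uv}^2\lambda_u^i\lambda_v^{p-i}\le\operatorname{tr}(P^2B_t^p)\le\varphi.$$
Thus $(\log\varphi)''\le p^2$, and Taylor's theorem yields
$$\frac1p\log\varphi(t)\le\frac1p\log\varphi(0)+t\langle T,P\rangle+\frac{pt^2}2.$$
The same calculation applies to $B_t^{-1}$, with $B^{-1}$, $-P$ and $L$ in place of $B$, $P$ and $T$. Adding the two estimates proves the lemma. ∎

## Appendix B. Proof of Lemma 2.2(iii)–(v)

(iii) By rotation invariance we may take $u=e_1$. The reciprocal of $e_1^T(XX^T)^{-1}e_1$ is the squared distance from the first row to the span of the others. That span almost surely has codimension $d+1$.

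(iv) By Markov's and Bernoulli's inequalities,
$$\mathbb P(\chi_k^2\le a^2k)\le\sqrt e\;\mathbb Ee^{-\chi_k^2/(2a^2k)}=\sqrt e\Big(1+\frac1{a^2k}\Big)^{-k/2}\le\sqrt e\,a.$$

(v) The case $\sigma=0$ is immediate, so rescale to $\sigma=1$. Put $Y=\|v+z\|^2$. Then
$$\mathbb Ee^{-uY}=(1+2u)^{-k/2}\exp\Big(-\frac{u\|v\|^2}{1+2u}\Big).$$
Integrate over $u>0$, substitute $w=1/(1+2u)$, and use $w\le e^{-(1-w)}$. This gives
$$\mathbb EY^{-1}=\frac12\int_0^1w^{k/2-2}e^{-\|v\|^2(1-w)/2}\,dw\le\frac1{k-4+\|v\|^2}.\qquad∎$$
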